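\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Cancellation Across Covariates: What the Flow-Matching Embedding Can and Cannot Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow-matching test of Zhu and Zhao (2026) compares two conditional distributions through a kernel embedding of a product of residuals. The embedding averages over covariates before a norm is taken, so one expects differences that oscillate in the covariates to cancel. We show that, with a Gaussian source and a fixed kernel, they often cannot. Fix the first population and both covariate distributions, and let the second population vary with uniformly integrable responses. Suppose the convex supports of the first conditional distributions contain no line, as holds for bounded or nonnegative responses. Then the embedding tends to zero if and only if the Wasserstein distance between the two conditional distributions tends to zero in probability. No regularity in the covariates is needed. The support condition cannot be dropped. For a Gaussian first population, we construct smooth alternatives with a persistent gap in a marginal second moment along which the asymptotic power is at most the level, even with known nuisance functions. Finally, given the covariate distributions and group proportions, the embedding determines both conditional distributions almost everywhere that they differ, outside an explicit family in which the pooled distribution has a Gaussian factor.
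\end{abstract}

\section{Introduction}

A discrepancy that vanishes only under the null hypothesis can still be arbitrarily small at alternatives far from it. For this reason, much work has studied the convergence that a discrepancy controls. Maximum mean discrepancy (MMD) [Gretton et al., 2012] metrizes weak convergence for the usual kernels [Sriperumbudur et al., 2010; Simon-Gabriel et al., 2023]. Kernel Stein discrepancies can fail to detect non-convergence [Gorham and Mackey, 2017].

Conditional distributions raise a further difficulty. Suppose a treatment increases the response at some covariate values and decreases it at nearby ones. A statistic that averages a signed quantity over the covariates may then miss a large effect. The same issue arises when a conditional generator is compared with data: its joint distribution can be weakly close to the truth while its conditional distributions are wrong at most covariate values.

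Formally, consider random pairs $(Y^{(a)},X^{(a)})\in\mathbb R^d\times\mathbb R^{d_x}$, $a=1,2$, whose covariate distributions have densities $f_1,f_2$ and are mutually absolutely continuous. Write $P_x$ and $Q_x$ for the two conditional response distributions. To test
\[
H_0:\ P_x=Q_x\quad\text{for almost every }x,
\]
Zhu and Zhao (2026) multiply a group-label residual by a flow-matching residual and embed the product in a reproducing kernel Hilbert space (RKHS). Their embedding $\mu_n$ vanishes exactly under $H_0$, and their power guarantee is stated in terms of $\Delta_n=\|\mu_n\|^2$. We ask what this signal measures. \emph{Can its contributions from different covariate values cancel, and what does it record when it is not zero?}

Existing approaches avoid cancellation by design. Conditional MMD [Park and Muandet, 2020] and conditional Wasserstein distances [Chemseddine et al., 2025] compute a distance at each covariate value before any averaging. The generalised covariance measure [Shah and Peters, 2020] averages a residual product and can miss covariances that change sign; Lundborg et al.\ (2024) learn a projection to overcome this. The embedding $\mu_n$ is a kernel conditional moment [Muandet et al., 2020] with a fixed kernel, and has no such safeguard. Without covariates, English et al.\ (2026) characterize equality of distributions by equality of vector fields at one noise level, and Lee and Chun (2026) show that, under tightness, convergence of a related field to zero implies weak convergence. These results concern one pair of fields at a time. To our knowledge, none addresses an average of many field differences or the nonzero level sets of $\mu_n$.

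\subsection{Our contributions}

Throughout, the source is standard Gaussian and the kernel is fixed, bounded, continuous and integrally strictly positive definite.
\begin{itemize}
\item We fix the first population and the covariate distributions, and let the second population vary with uniformly integrable responses. If the convex support of $P_x$ contains no line for almost every $x$, then $\Delta_n\to0$ is equivalent to convergence in probability of the conditional distributions in Wasserstein distance (Theorem~\ref{thm:convergence}). This is strictly stronger than the joint weak convergence controlled by MMD. With bounded second moments and a consistent estimate of the pooled vector field, the test is therefore consistent along every such sequence that stays away from the null (Theorem~\ref{thm:power}).

\item We show that no weaker condition on the convex support suffices. For a first population with an independent Gaussian coordinate, we give alternatives whose marginal response distributions stay apart while $\Delta_n\to0$ (Theorem~\ref{thm:cancel}). With a Gaussian product kernel, a frequency of order $\sqrt{\log n}$ in the covariate is enough to reduce the asymptotic power to at most the level, under the usual product-rate condition on the nuisance estimators (Theorem~\ref{thm:nopower}).

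\item For given covariate distributions and group proportions, and integrable responses, we determine all level sets of the embedding in every dimension (Theorem~\ref{thm:identify}). Where $P_x\ne Q_x$, it identifies both distributions, apart from one explicit Gaussian family.
\end{itemize}

\subsection{Notations}
The \emph{convex support} of a distribution is the closed convex hull of its support. We call a distribution \emph{line-free} if its convex support contains no straight line. Every distribution on a bounded set or on $[0,\infty)^d$ is line-free. Let $\mathcal P_1$ be the space of distributions on $\mathbb R^d$ with finite first moment, equipped with the Wasserstein distance $\mathcal W_1$. We use $\|\cdot\|$ for both Euclidean and RKHS norms. ``Almost every $x$'' refers to either covariate distribution. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for a constant $C$.

\section{Background on the Flow-Matching Test}
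\label{sec:background}

We recall the construction of Zhu and Zhao (2026). The two independent samples have sizes $n_1$ and $n_2$, with $n=n_1+n_2$ and $\lambda_n=n_1/n\to\lambda\in(0,1)$. Let $A\sim\operatorname{Bernoulli}(\lambda_n)$. Draw $(Y,X)$ from the first population if $A=1$ and from the second otherwise, and assume $\E\|Y\|<\infty$. Independently draw $Z_0\sim N(0,I_d)$ and $T\sim\operatorname{Unif}(0,1)$, and set
\[
Z_t=(1-t)Z_0+tY,\qquad W=(T,Z_T,X).
\]
The group-label probability, the pooled flow-matching vector field [Lipman et al., 2023] and the residual product are
\[
\pi(W)=\E[A\mid W],\quad v(W)=\E[Y-Z_0\mid W],\quad
\xi=\{A-\pi(W)\}\{Y-Z_0-v(W)\}.
\]
Let $K$ be a continuous kernel on $[0,1]\times\mathbb R^{d+d_x}$ with RKHS $\mathbb H$ and $\sup_wK(w,w)\le\kappa^2$. We assume that $K$ is integrally strictly positive definite, that is, a finite signed measure $\nu$ with $\int K(w,\cdot)\,\nu(dw)=0$ is zero. The embedding and the signal are
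\[
\mu_n=\E[\xi K(W,\cdot)]\in\mathbb H^d,\qquad \Delta_n=\|\mu_n\|^2 .
\]

The test uses fixed integers $L\ge2$ and $m,k\ge1$. Each sample is divided as evenly as possible into $L$ folds. For fold $\ell$, estimators $\widehat\pi^{(-\ell)}\in[0,1]$ and $\widehat v^{(-\ell)}$ are fitted outside that fold. Each observation $i$ in the fold receives its own $m$ source draws and $k$ time draws. Its feature $\widehat\Psi_i$ is the average of $\xi K(W,\cdot)$ over the $mk$ combinations, with the estimators in place of $\pi$ and $v$. Using $\pi$ and $v$ themselves gives the oracle feature $\Psi_i$.

Following Kim and Ramdas (2024), the fold is split as evenly as possible within each group into halves $\mathbb L_\ell$ and $\mathbb R_\ell$. Let $\overline\Psi_{\mathbb L}$ and $\overline\Psi_{\mathbb R}$ be the averages of $\widehat\Psi_i$ over the halves. Let $\mathbb L_\ell^{(a)}$ be the part of $\mathbb L_\ell$ in group $a$, and $\widehat{\mathcal C}^{(a)}$ the sample covariance operator of its features. Set
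\[
\widehat U_\ell=\langle\overline\Psi_{\mathbb L},\overline\Psi_{\mathbb R}\rangle,\qquad
\widehat\sigma_\ell^2=\sum_{a=1}^2\frac{|\mathbb L_\ell^{(a)}|}{|\mathbb L_\ell|^2}
\langle\overline\Psi_{\mathbb R},\widehat{\mathcal C}^{(a)}\overline\Psi_{\mathbb R}\rangle,\qquad
\widehat Z_\ell=\frac{\widehat U_\ell}{\widehat\sigma_\ell}.
\]
If $\widehat\sigma_\ell=0$, then $\widehat Z_\ell$ is $+\infty$ when $\widehat U_\ell>0$ and zero otherwise. The test rejects when $p_{\mathrm{Bonf}}=\min[1,L\min_\ell\{1-\Phi(\widehat Z_\ell)\}]<\alpha$, where $\alpha\in(0,1)$ and $\Phi$ is the standard normal distribution function.

\section{Population theory}
\label{sec:population}

We first isolate the contribution of one covariate value. For a distribution $\nu$ on $\mathbb R^d$, $s>0$ and $u\in\mathbb R^d$, define
\[
F_\nu(s,u)=\int e^{u^\top y-s\|y\|^2/2}\,\nu(dy),\qquad \Lambda_\nu=\log F_\nu .
\]
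These are the Gaussian tilts used in stochastic localization [Eldan, 2013]. Gradients are always taken in $u$. We identify $(t,z)\in(0,1)\times\mathbb R^d$ with $(s,u)\in(0,\infty)\times\mathbb R^d$ through
\[
s=t^2/(1-t)^2,\qquad u=tz/(1-t)^2 .
\]
Let $\varphi_t$ be the $N(0,(1-t)^2I_d)$ density. If $Y\sim\nu$, then $Z_t$ has density $\varphi_t(z)F_\nu(s,u)$, and $\E[Y\mid Z_t=z]=\nabla\Lambda_\nu(s,u)$. Since $Y-Z_0=(Y-Z_t)/(1-t)$, the vector field of $\nu$ is $(\nabla\Lambda_\nu-z)/(1-t)$.

Given a weight $\pi_0\in(0,1)$ and distributions $P,Q$, put $M=\pi_0P+(1-\pi_0)Q$. The group-label probability is then $\pi=\pi_0F_P/F_M$. Define
\begin{equation}
\label{eq:J}
J[\pi_0,P,Q]=\pi_0F_P\,\nabla(\Lambda_P-\Lambda_M)=F_M\nabla\pi .
\end{equation}
The second equality is the identity behind classifier guidance [Dhariwal and Nichol, 2021]. Write $\bar f_n=\lambda_nf_1+(1-\lambda_n)f_2$ and $\pi_{0,n}=\lambda_nf_1/\bar f_n$. At each covariate value, $\E[\xi\mid W]=\pi\,\nabla(\Lambda_P-\Lambda_M)/(1-t)$. Hence
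\begin{equation}
\label{eq:representation}
\mu_n=\iiint K\bigl((t,z,x),\cdot\bigr)\,\frac{\varphi_t(z)}{1-t}\,
J[\pi_{0,n}(x),P_x,Q_x](s,u)\,\bar f_n(x)\,dt\,dz\,dx .
\end{equation}

When $Q_x$ oscillates rapidly in $x$, the kernel sees only an average of $J$ over many values of $Q$. The following lemma shows that this average cannot vanish by cancellation when $P$ is line-free. All proofs are in the Appendix.

\begin{lemma}[No cancellation]
\label{lem:key}
Let $\pi_0\in(0,1)$, let $P$ be line-free, and let $\mathsf Q$ be any random distribution on $\mathbb R^d$. If $\E J[\pi_0,P,\mathsf Q](s,u)=0$ for all $(s,u)$, then $\mathsf Q=P$ almost surely.
\end{lemma}

The reason is that $\Lambda_\nu$ solves a differential equation containing the term $\|\nabla\Lambda_\nu\|^2$. If the random field $\nabla\Lambda_M$ has mean $\nabla\Lambda_P$, that equation forces its variance to be the same at every $u$. For line-free $P$, the variance tends to zero along a ray, so it is zero everywhere. That combining the scores of noised distributions does not generally give the score of a noised distribution was noted by Du et al.\ (2023). The use of strict convexity to rule out oscillation in a weak limit goes back to Tartar (1979) and Visintin (1984).

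\begin{assumption}
\label{ass:sequence}
Suppose the following.
\begin{enumerate}[label=(\roman*)]
\item The densities $f_1,f_2$ and the conditional distributions $P_x$ do not depend on $n$, and $\E\|Y^{(1)}\|<\infty$.
\item The second population has conditional distributions $Q_{n,x}$, and its responses $Y_n^{(2)}$ are uniformly integrable.
\end{enumerate}
\end{assumption}

Only measurability in $x$ is required, and the supports of $Q_{n,x}$ are unrestricted. We measure the distance from the null by
\[
D_n=\int\min\{1,\mathcal W_1(P_x,Q_{n,x})\}\,f_1(x)\,dx .
\]

\begin{theorem}[Conditional convergence]
\label{thm:convergence}
Under Assumption~\ref{ass:sequence}, $D_n\to0$ implies $\Delta_n\to0$. If, in addition, $P_x$ is line-free for almost every $x$, then
\[
\Delta_n\longrightarrow0\quad\Longleftrightarrow\quad D_n\longrightarrow0 .
\]
Both statements also hold along any subsequence.
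\end{theorem}

Thus $\Delta_n$ controls the same convergence as a distance computed separately at each $x$, although its kernel never changes. It matters that the first population is fixed. When $\pi_0=1/2$, exchanging $P$ and $Q$ reverses the sign of $J$, so two populations that both oscillate can cancel.

We next show that the support condition is needed. Let $P=N(0,1)\otimes R$, where $R$ is any distribution on $\mathbb R^{d-1}$ with finite second moment and is absent when $d=1$. For $\omega\in\mathbb R$, define
\[
Q^\omega(dy)=\left\{2\,\frac{3+\cos(y_1+\omega)}{3+e^{-1/2}\cos\omega}-1\right\}P(dy).
\]
The factor in braces lies between $1/10$ and $3$ and has $P$-mean one. For frequencies $\beta_n\to\infty$, consider the design
\begin{equation}
\label{eq:design}
n_1=n_2,\qquad X^{(1)},X^{(2)}\sim N(0,I_{d_x}),\qquad P_x=P,\qquad Q_{n,x}=Q^{\beta_nx_1}.
\end{equation}
It satisfies Assumption~\ref{ass:sequence}.

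\begin{theorem}[Gaussian cancellation]
\label{thm:cancel}
Under \eqref{eq:design}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_n\to0$, while $D_n$ has a positive limit. The first response coordinate has second moment $1$ in the first population. In the second population, its second moment tends to $6/\sqrt{9-e^{-1}}-1>1$.
\item If $K$ is the product of a kernel in $(t,z)$ and $\exp\{-\|x-x'\|^2/(2\tau^2)\}$, then
\[
\Delta_n\lesssim\exp\{-\tau^2\beta_n^2/(\tau^2+2)\}.
\]
\end{enumerate}
\end{theorem}

A closed convex set containing a line has the form $\mathbb R\times C_0$ after a rotation, and $R$ may be supported on $C_0$. Rotations preserve the source and our class of kernels. The two theorems therefore give an exact criterion for a closed convex set $C$: under Assumption~\ref{ass:sequence}, the signal controls $D_n$ for all designs with $Y^{(1)}\in C$ if and only if $C$ contains no line.

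We now turn to nonzero values of $\mu_n$. Fix $\pi_0$, and consider pairs $(P,Q)$ and $(\widetilde P,\widetilde Q)$ with pooled distributions $M$ and $\widetilde M$. We call them \emph{Gaussian twins} if there are a subspace $V\subseteq\mathbb R^d$ and a vector $b\in V$ such that:
\begin{enumerate}[label=(\alph*)]
\item under $M$, the projections of $Y$ onto $V$ and $V^\perp$ are independent, the first is Gaussian, and $\Var(b^\top Y)>0$;
\item $\widetilde M(dy)=Ce^{b^\top y}M(dy)$, where $C$ is the normalizing constant;
\item $P(dy)=\eta(b^\top y)M(dy)$ and $\widetilde P(dy)=\widetilde\eta(b^\top y)\widetilde M(dy)$ for bounded functions $\eta,\widetilde\eta$;
\item the distributional derivatives satisfy $\eta'(r)=Ce^r\,\widetilde\eta'(r)$.
\end{enumerate}

\begin{theorem}[Identification]
\label{thm:identify}
Fix $\lambda_n,f_1,f_2$. Two models $(P_x,Q_x)$ and $(\widetilde P_x,\widetilde Q_x)$ with integrable responses have the same embedding if and only if, for almost every $x$, at least one of the following holds:
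\begin{enumerate}[label=(\roman*)]
\item $P_x=Q_x$ and $\widetilde P_x=\widetilde Q_x$;
\item $P_x=\widetilde P_x$ and $Q_x=\widetilde Q_x$;
\item the two pairs are Gaussian twins for the weight $\pi_{0,n}(x)$.
\end{enumerate}
\end{theorem}

A difference of kernel mean embeddings depends only on $P-Q$, and does not record where the two populations place their shared mass. The flow-matching embedding does record this, however small the nonzero difference is. The proof rests on the identity
\begin{equation}
\label{eq:darboux}
\Bigl(\partial_s+\tfrac12\textstyle\sum_{j}\partial_{u_j}^2\Bigr)J=-(\nabla^2\Lambda_M)\,J .
\end{equation}
For $d=1$, this is the classical Darboux transformation of the heat equation [Matveev and Salle, 1991], and it expresses the pooled posterior variance directly in terms of $J$.

\section{Asymptotic theory}
\label{sec:asymptotic}

We now draw the consequences for the test in Section~\ref{sec:background}. Define
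\[
\epsilon_\pi=\max_\ell\|\widehat\pi^{(-\ell)}-\pi\|_{L^2},\qquad
\epsilon_v=\max_\ell\|\widehat v^{(-\ell)}-v\|_{L^2},
\]
where the norms use the pooled distribution of $W$.

\begin{theorem}[Consistency along separated alternatives]
\label{thm:power}
Suppose Assumption~\ref{ass:sequence} holds, $P_x$ is line-free for almost every $x$, and the second moments of both responses are bounded in $n$. Suppose also that $\epsilon_v=O_p(1)$ and $\epsilon_\pi\epsilon_v=o_p(1)$. If $\liminf_nD_n>0$, then
\[
\Pr(p_{\mathrm{Bonf}}<\alpha)\longrightarrow1 .
\]
\end{theorem}

The consistency theorem of Zhu and Zhao (2026) assumes a lower bound on $\Delta_n$ for varying alternatives. Here that bound is derived from separation of the conditional distributions. Since $\epsilon_\pi\le1$, the nuisance conditions hold whenever $\epsilon_v=o_p(1)$. They remain a real restriction, because arbitrarily rough alternatives cannot be learned. The theorem says that once the pooled field has been learned, a fixed kernel cannot erase the signal.

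\begin{theorem}[Loss of power]
\label{thm:nopower}
Consider design \eqref{eq:design}, with $n$ running through multiples of $4L$ and $\beta_n$ growing fast enough that $n\Delta_n\to0$. Suppose $\epsilon_\pi+\epsilon_v=o_p(1)$ and $\sqrt n\,\epsilon_\pi\epsilon_v=o_p(1)$. Then $\widehat Z_\ell\overset{d}{\longrightarrow}N(0,1)$ for each $\ell$. Consequently,
\[
\limsup_n\Pr(p_{\mathrm{Bonf}}<\alpha)\le\alpha .
\]
\end{theorem}

By Theorem~\ref{thm:cancel}, suitable frequencies exist for every kernel in our class. For the kernel in part (ii), $\beta_n^2=2(1+2/\tau^2)\log n$ suffices. The nuisance conditions include the oracle test, and they follow from Assumption~1(ii) of Zhu and Zhao (2026). In this design the covariate distributions agree, so an ordinary two-sample comparison of the means of $Y_1^2$ is a legitimate test of $H_0$. Its power tends to one.

\section{Examples}

\begin{example}[An oscillating binary response]
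Let $n_1=n_2$ and $X^{(1)},X^{(2)}\sim N(0,1)$. Let the responses take values in $\{-1,1\}$, with conditional mean zero in the first group and $\cos(\beta_nx)$ in the second, where $\beta_n\to\infty$.
\end{example}

By the Riemann--Lebesgue lemma, the MMD between the joint distributions tends to zero for every fixed bounded continuous kernel. However, $D_n=\E|\cos(\beta_nX^{(1)})|$ has a positive limit, so Theorem~\ref{thm:convergence} gives $\liminf_n\Delta_n>0$. The surviving term can be computed. With $\omega=\beta_nx$, we have $F_M/F_P=1+\frac12\cos\omega\tanh u$. The average of its logarithm over a period of $\omega$ is
\[
\log\frac{1+\sqrt{1-\frac14\tanh^2u}}{2},
\]
which is not constant in $u$.

\begin{example}[Gaussian twins]
Let $d=1$, $\pi_0=1/2$, $M=N(-1/2,1)$ and $\widetilde M=N(1/2,1)$. Set
\[
\eta(r)=1+\tfrac12\{\mathbb I_{\{r>0\}}-\Phi(-\tfrac12)\},\qquad
\widetilde\eta(r)=1+\tfrac12\{\mathbb I_{\{r>0\}}-\Phi(\tfrac12)\},
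\]
and take $P=\eta M$, $Q=2M-P$, $\widetilde P=\widetilde\eta\widetilde M$ and $\widetilde Q=2\widetilde M-\widetilde P$.
\end{example}

Here $b=C=1$ and both derivatives equal $\frac12\delta_0$, so case (iii) of Theorem~\ref{thm:identify} does occur. It cannot occur when $P\ne Q$ are themselves Gaussian. In that case, (c) would make the pooled distribution of $b^\top Y$ a mixture of two distinct normals, which is not normal [Teicher, 1963]. In the mean-shift and variance-shift alternatives of Zhu and Zhao (2026), the embedding therefore identifies both conditional distributions among all models with integrable responses and the same $\lambda_n,f_1,f_2$.

\section{Conclusion}

The flow-matching embedding is a linear average of residual products, but the residuals depend nonlinearly on the two distributions. With a Gaussian source, this nonlinearity prevents cancellation against a fixed line-free population, and it can hide even a marginal difference against a Gaussian one. Two questions remain open. Theorem~\ref{thm:convergence} gives no rate relating $\Delta_n$ to $D_n$. Also, our criterion is exact as a condition on the convex support, but it does not decide cancellation for individual distributions of full support, such as the logistic.

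\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chemseddine, J., Hagemann, P., Steidl, G., and Wald, C. (2025). Conditional Wasserstein distances with applications in Bayesian OT flow matching. \emph{Journal of Machine Learning Research}, 26.

Dhariwal, P., and Nichol, A. (2021). Diffusion models beat GANs on image synthesis. \emph{NeurIPS}.

Du, Y., et al.\ (2023). Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. \emph{ICML}.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 532--569.

English, E., Lai, W.-C., Yang, Y., Fukumizu, K., Suzuki, T., and Lippert, C. (2026). Two-sample testing via path-based inference. arXiv:2610.05684.

Gorham, J., and Mackey, L. (2017). Measuring sample quality with kernels. \emph{ICML}.

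Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 723--773.

Kim, I., and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30, 683--711.

Lee, H. G., and Chun, H. (2026). Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. \emph{ICLR}.

Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Annals of Statistics}, 52.

Matveev, V. B., and Salle, M. A. (1991). \emph{Darboux Transformations and Solitons}. Springer.

Muandet, K., Jitkrittum, W., and K\"ubler, J. (2020). Kernel conditional moment test via maximum moment restriction. \emph{UAI}.

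Park, J., and Muandet, K. (2020). A measure-theoretic approach to kernel conditional mean embeddings. \emph{NeurIPS}.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48, 1514--1538.

Simon-Gabriel, C.-J., Barp, A., Sch\"olkopf, B., and Mackey, L. (2023). Metrizing weak convergence with maximum mean discrepancies. \emph{Journal of Machine Learning Research}, 24.

Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and Lanckriet, G. R. G. (2010). Hilbert space embeddings and metrics on probability measures. \emph{Journal of Machine Learning Research}, 11, 1517--1561.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}. Pitman.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.

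Visintin, A. (1984). Strong convergence results related to strict convexity. \emph{Communications in Partial Differential Equations}, 9, 439--466.

Zhu, C., and Zhao, Y. (2026). Testing homogeneity of conditional distributions: A $U$-statistic based on flow matching. arXiv:2611.35320.

\endgroup

\appendix
\section{Proofs}

\subsection{Preliminary facts}

Let $\mathcal L=\partial_s+\frac12\sum_j\partial_{u_j}^2$. We use four elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item The function $F_\nu$ is smooth and is real analytic in $u$, and $\Lambda_\nu$ is convex in $u$. Differentiation under the integral gives
\[
\mathcal LF_\nu=0,\qquad
\mathcal L\Lambda_\nu=-\tfrac12\|\nabla\Lambda_\nu\|^2,\qquad
\mathcal L\nabla\Lambda_\nu=-(\nabla^2\Lambda_\nu)\nabla\Lambda_\nu .
\]
\item Every $(s,u)$-derivative of $e^{u^\top y-s\|y\|^2/2}$ is bounded in $y$, locally uniformly in $(s,u)$. Hence weak convergence of $\nu$ implies locally uniform convergence of $F_\nu$. Also, since $F_M\ge\pi_0F_P$, the function $\Lambda_M$ and all its derivatives are locally bounded uniformly in $Q$, for fixed $\pi_0$ and $P$.
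\item By uniqueness of Laplace transforms, $F_\nu(s,\cdot)$ at one $s$ determines a finite signed measure $\nu$. Two distributions whose functions $\Lambda(s,\cdot)$ differ by a constant are therefore equal. In particular, for each $s$, $J(s,\cdot)\equiv0$ if and only if $P=Q$.
\item Let $h_\nu(\theta)=\sup\{\theta^\top y:y\in\supp\nu\}$. Then $r^{-1}\Lambda_\nu(1,r\theta)\le h_\nu(\theta)$ for $r>0$, and the left side converges to the right side as $r\to\infty$. By convexity, $\theta^\top\nabla\Lambda_\nu(1,r\theta)$ increases to $h_\nu(\theta)$.
\end{enumerate}

Consider the model without covariates in which $\Pr(A=1)=\pi_0$ and the two response distributions are $P,Q\in\mathcal P_1$. Define
\begin{align*}
\Theta(x,\pi_0,P,Q)&=\E\bigl[\{A-\pi(T,Z_T)\}(Y-Z_0)K((T,Z_T,x),\cdot)\bigr]\\
&=\iint K((t,z,x),\cdot)\,\frac{\varphi_t(z)}{1-t}\,J[\pi_0,P,Q]\,dt\,dz .
\end{align*}
The term $v$ can be omitted from $\xi$ here because $A-\pi$ has conditional mean zero. By \eqref{eq:representation}, $\mu_n=\int\Theta(x,\pi_{0,n}(x),P_x,Q_x)\bar f_n(x)\,dx$. Jensen's inequality gives
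\begin{equation}
\label{eq:bound}
\frac{\|\Theta\|}{\kappa}\le\iint\frac{\varphi_t(z)}{1-t}\,\|J\|\,dt\,dz
\le\pi_0\int\|y\|\,dP+(1-\pi_0)\int\|y\|\,dQ+\sqrt d .
\end{equation}

\begin{lemma}
\label{lem:continuity}
The map $\Theta:\mathbb R^{d_x}\times(0,1)\times\mathcal P_1\times\mathcal P_1\to\mathbb H^d$ is continuous.
\end{lemma}

\begin{proof}
Take a convergent sequence of arguments, and split the expectation according to $A$. Within each group, Skorokhod's representation lets the responses converge almost surely. They also converge in $L^1$, since $\mathcal W_1$-convergence gives uniform integrability. By (F2), the functions $\pi$ converge locally uniformly on $(0,1)\times\mathbb R^d$. The map $w\mapsto K(w,\cdot)$ is bounded and continuous. The integrands therefore converge almost surely, and their norms are at most $\kappa\|Y-Z_0\|$. Vitali's theorem completes the proof.
\end{proof}

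\subsection{Proof of Lemma~\ref{lem:key}}

\emph{Step 1: the variance does not depend on $u$.}
Let $M=\pi_0P+(1-\pi_0)\mathsf Q$ and $g=\Lambda_M-\Lambda_P$. By (F2), derivatives and expectations may be exchanged. By \eqref{eq:J}, the hypothesis says that $\E\nabla g=0$. Thus $\E g(s,u)=c(s)$ for a smooth function $c$. By (F1),
\[
\mathcal Lg=-\nabla\Lambda_P^\top\nabla g-\tfrac12\|\nabla g\|^2 .
\]
Taking expectations at $s=1$ yields
\begin{equation}
\label{eq:variance}
\E\|\nabla g(1,u)\|^2=-2c'(1)\qquad\text{for every }u\in\mathbb R^d .
\end{equation}

\emph{Step 2: the support functions agree.}
We have $\E[\theta^\top\nabla\Lambda_M(1,r\theta)]=\theta^\top\nabla\Lambda_P(1,r\theta)$. The integrand is bounded at $r=0$ by (F2). Monotone convergence and (F4) give $\E h_M(\theta)=h_P(\theta)$. Since $\supp P\subseteq\supp M$, we also have $h_M\ge h_P$. Hence
\begin{equation}
\label{eq:support}
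h_M(\theta)=h_P(\theta)\quad\text{almost surely, for each $\theta$ with }h_P(\theta)<\infty .
\end{equation}

\emph{Step 3: the variance vanishes along a ray.}
The convex cone $\{h_P<\infty\}$ has nonempty interior. Otherwise it would lie in $\zeta^\perp$ for some $\zeta\ne0$, and the convex support $\{y:\theta^\top y\le h_P(\theta)\text{ for all }\theta\}$ would contain a line in direction $\zeta$. Choose an interior point $\theta$ at which the convex function $h_P$ is differentiable, and put $y^*=\nabla h_P(\theta)$.

Let $\zeta$ be a coordinate vector or its negative. Let $\delta>0$ be rational and small enough that $h_P(\theta+\delta\zeta)<\infty$. Convexity, (F4), \eqref{eq:support} and $F_M\ge\pi_0F_P$ show that, on one event of probability one, for all such $\zeta,\delta$ and all $r>0$,
\begin{align*}
\delta\,\zeta^\top\nabla\Lambda_M(1,r\theta)
&\le r^{-1}\{\Lambda_M(1,r\theta+r\delta\zeta)-\Lambda_M(1,r\theta)\}\\
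&\le h_P(\theta+\delta\zeta)-r^{-1}\Lambda_P(1,r\theta)-r^{-1}\log\pi_0 .
\end{align*}
The last expression is not random. After division by $\delta$, it tends to $\zeta^\top y^*$ as first $r\to\infty$ and then $\delta\to0$. Using all $2d$ choices of $\zeta$, we find that $\nabla\Lambda_M(1,r\theta)\to y^*$ uniformly on that event. The same inequalities hold with $P$ in place of $M$. Therefore $\E\|\nabla g(1,r\theta)\|^2\to0$.

By \eqref{eq:variance}, $c'(1)=0$. Almost surely, $\nabla g(1,\cdot)$ then vanishes on a countable dense set, and hence everywhere. By (F3), $M=P$, so $\mathsf Q=P$. \qed

\subsection{Proof of Theorem~\ref{thm:convergence}}

Let $\bar f=\lambda f_1+(1-\lambda)f_2$ and $\pi_0=\lambda f_1/\bar f$, and in this proof let $X$ have density $\bar f$. Then $0<\pi_0(X)<1$ almost surely. Moreover, $\pi_{0,n}\to\pi_0$ and $\bar f_n/\bar f\to1$ uniformly on $\{\bar f>0\}$.

\emph{Step 1: tightness.}
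By the de la Vall\'ee-Poussin criterion, there is a continuous increasing function $\Gamma\ge0$ with $\Gamma(r)/r\to\infty$ and $\sup_n\E\Gamma(\|Y_n^{(2)}\|)<\infty$. The set $\{Q:\int\Gamma(\|y\|)\,dQ\le B\}$ is compact in $\mathcal P_1$. By Markov's inequality, the $f_2$-probability that $Q_{n,x}$ lies outside it tends to zero as $B\to\infty$, uniformly in $n$. By absolute continuity, the same holds for the $\bar f$-probability. Thus $Q_{n,X}$ is a tight sequence of random elements of $\mathcal P_1$.

Every subsequence therefore has a further subsequence along which
\[
(X,\pi_0(X),P_X,Q_{n,X})\overset{d}{\longrightarrow}(X,\pi_0(X),P_X,\mathsf Q)
\]
for a random element $\mathsf Q$ of $\mathcal P_1$. The limit has this form because the joint distribution of the first three coordinates is fixed. In general, $\mathsf Q$ need not be a function of $X$.

\emph{Step 2: the limits of $\mu_n$ and $D_n$.}
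We have $\mu_n=\E\Theta_n$, where
\[
\Theta_n=\frac{\bar f_n(X)}{\bar f(X)}\,\Theta(X,\pi_{0,n}(X),P_X,Q_{n,X}).
\]
By \eqref{eq:bound}, for every $B\ge1$,
\[
\|\Theta_n\|\lesssim B+\frac{f_1(X)}{\bar f(X)}\int\|y\|\,dP_X
+\frac{f_2(X)}{\bar f(X)}\int_{\|y\|>B}\|y\|\,dQ_{n,X},
\]
with a constant independent of $n$ and $B$. The middle term is a fixed integrable variable. The mean of the last term tends to zero as $B\to\infty$, uniformly in $n$. Hence $\|\Theta_n\|$ is uniformly integrable. Lemma~\ref{lem:continuity}, Skorokhod's representation and Vitali's theorem give, along the subsequence,
\begin{align*}
\mu_n&\longrightarrow\mu_\infty=\E\Theta(X,\pi_0(X),P_X,\mathsf Q)\quad\text{in }\mathbb H^d,\\
D_n&\longrightarrow D_\infty=\lambda^{-1}\E[\pi_0(X)\min\{1,\mathcal W_1(P_X,\mathsf Q)\}].
\end{align*}

\emph{Step 3: comparison of the limits.}
If $D_\infty=0$, then $\mathsf Q=P_X$ almost surely, so $\mu_\infty=0$.

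Conversely, suppose that $\mu_\infty=0$ and that $P_x$ is line-free for almost every $x$. The element $\mu_\infty$ is the embedding of the vector measure with density
\[
\bar f(x)\,\frac{\varphi_t(z)}{1-t}\,
\E\bigl[J[\pi_0(x),P_x,\mathsf Q](s,u)\bigm|X=x\bigr].
\]
This measure is finite by \eqref{eq:bound} and Fatou's lemma. Our assumption on $K$ makes its density zero almost everywhere. The conditional expectation is continuous in $(s,u)$ by (F2), so for almost every $x$ it vanishes at all $(s,u)$. Apply Lemma~\ref{lem:key} to the conditional distribution of $\mathsf Q$ given $X=x$. It gives $\mathsf Q=P_X$ almost surely, and hence $D_\infty=0$.

Since the initial subsequence was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:cancel}}

(i) Here $\pi_{0,n}=1/2$. The pooled distribution $M^\omega=(P+Q^\omega)/2$ has density $\{3+\cos(y_1+\omega)\}/(3+e^{-1/2}\cos\omega)$ with respect to $P$. Tilting $P$ by $e^{u^\top y-s\|y\|^2/2}$ makes its first coordinate normal with mean $u_1/(1+s)$ and variance $1/(1+s)$. Therefore
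\[
\frac{F_{M^\omega}}{F_P}(s,u)
=\frac{3+e^{-1/\{2(1+s)\}}\cos\{u_1/(1+s)+\omega\}}{3+e^{-1/2}\cos\omega}.
\]
The integral of the logarithm over a period of $\omega$ does not depend on $u$. Let $\Omega$ be a uniform angle independent of $X$. By \eqref{eq:J}, $\E J[\frac12,P,Q^\Omega]=0$, and so $\E\Theta(x,\frac12,P,Q^\Omega)=0$ for every $x$.

Regard $\beta_nX_1$ as an angle. By the Riemann--Lebesgue lemma, $(X,\beta_nX_1)$ converges in distribution to $(X,\Omega)$. The map $(x,\omega)\mapsto\Theta(x,\frac12,P,Q^\omega)$ is bounded and continuous, by \eqref{eq:bound} and Lemma~\ref{lem:continuity}. Hence $\mu_n\to0$. Similarly, $D_n\to\E\min\{1,\mathcal W_1(P,Q^\Omega)\}$, which is positive because $Q^\omega\ne P$ for every $\omega$.

Finally, $\int y_1^2\cos(y_1+\omega)\,dP=0$, so
\[
\int y_1^2\,dQ^\omega=\frac{6}{3+e^{-1/2}\cos\omega}-1 .
\]
Its average over $\omega$ is $6/\sqrt{9-e^{-1}}-1$.

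(ii) Let $K_1$ be the Gaussian factor of $K$. Then $\Theta(x,\frac12,P,Q^\omega)=\vartheta(\omega)\otimes K_1(x,\cdot)$, where $\vartheta$ is continuous and periodic with values in a Hilbert space. Its Fourier coefficients $\vartheta_j$ are bounded, and $\vartheta_0=0$ by part (i). For an independent copy $X'$ of $X$, a Gaussian integral gives
\[
\bigl\|\E[e^{\mathrm ij\beta_nX_1}K_1(X,\cdot)]\bigr\|^2
=\E\bigl[e^{\mathrm ij\beta_n(X_1-X_1')}K_1(X,X')\bigr]\le e^{-cj^2\beta_n^2},
\qquad c=\frac{\tau^2}{\tau^2+2}.
\]
The Fej\'er means of $\vartheta$ converge uniformly. Thus, for $\beta_n\ge1$,
\[
\|\mu_n\|\le\sum_{j\ne0}\|\vartheta_j\|\,e^{-cj^2\beta_n^2/2}\lesssim e^{-c\beta_n^2/2}.
\]
Squaring gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:identify}}

By \eqref{eq:representation}, the assumption on $K$ and continuity in $(s,u)$, the embeddings agree if and only if $J\equiv\widetilde J$ for almost every $x$. Fix $x$ and omit it. Cases (i) and (ii) give $J\equiv\widetilde J$, and Step~4 will show that case (iii) does too.

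For necessity, suppose $J\equiv\widetilde J$. If $P=Q$, then (F3) gives case (i). Assume from now on that $P\ne Q$. By (F3) and analyticity, $J(s,\cdot)$ is nonzero on a dense set for every $s$.

\emph{Step 1: the difference $G=\Lambda_{\widetilde M}-\Lambda_M$ is affine in $u$.}
Write $\Lambda=\Lambda_M$. We have $J=\pi_0(\nabla F_P-F_P\nabla\Lambda)$. By (F1), $\mathcal L\nabla F_P=0$ and
\[
\mathcal L(F_P\nabla\Lambda)=(\nabla^2\Lambda)(\nabla F_P-F_P\nabla\Lambda).
\]
This proves \eqref{eq:darboux}. From $J=e^\Lambda\nabla\pi$ we also obtain
\[
\partial_iJ_j-\partial_jJ_i=(\partial_i\Lambda)J_j-(\partial_j\Lambda)J_i .
\]
Both identities hold with $\Lambda_{\widetilde M}$ in place of $\Lambda$. Subtracting gives
\begin{equation}
\label{eq:parallel}
(\nabla^2G)J=0,\qquad (\partial_iG)J_j=(\partial_jG)J_i\quad\text{for all }i,j .
\end{equation}
Where $J\ne0$, the vector $\nabla G$ is a multiple of $J$, so $(\nabla^2G)\nabla G=0$. By continuity this holds everywhere.

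Fix $s$. Then $\|\nabla G\|$ equals a constant $q$, and $\nabla G$ is constant along each of its integral curves. Suppose $q>0$, and put $\theta=\nabla G(0)/q$. It follows that $G(r\theta)=G(0)+qr$ for all real $r$. Since $G$ is $q$-Lipschitz,
\[
|G(u)-G(0)-qr|\le q\|u-r\theta\| .
\]
Letting $r\to\infty$ and $r\to-\infty$ gives $G(u)=G(0)+q\theta^\top u$. Whether or not $q>0$, we conclude that $G(s,u)=\gamma(s)^\top u+G(s,0)$, where $\gamma(s)=\nabla G(s,0)$ is smooth.

If $\gamma(1)=0$, then $\widetilde M=M$ by (F3). Hence $\nabla\widetilde\pi=\nabla\pi$, and (F3) shows that $\widetilde P-P$ is a multiple of $M$. Its total mass is zero, so case (ii) holds. Assume from now on that $\gamma(1)\ne0$.

\emph{Step 2: the Gaussian factor.}
We claim that, for every $j\ge0$, there is a smooth function $c_j$ such that
\begin{equation}
\label{eq:induction}
(j+1)\,\gamma^{(j)}(s)^\top\nabla\Lambda(s,u)=-\gamma^{(j+1)}(s)^\top u+c_j(s).
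\end{equation}
For $j=0$, this follows from $\mathcal LG=-\nabla\Lambda^\top\nabla G-\frac12\|\nabla G\|^2$. Suppose it holds for $j$. Taking gradients gives
\begin{equation}
\label{eq:hessian}
(j+1)(\nabla^2\Lambda)\gamma^{(j)}=-\gamma^{(j+1)} .
\end{equation}
Apply $\mathcal L$ to \eqref{eq:induction}. By (F1) and \eqref{eq:hessian}, the left side becomes $(j+2)(\gamma^{(j+1)})^\top\nabla\Lambda$. This proves the claim for $j+1$.

Let $V$ be the span of $\{\gamma^{(j)}(1):j\ge0\}$. By \eqref{eq:hessian}, $\nabla^2\Lambda(1,u)$ restricts to a map $S:V\to V$ that does not depend on $u$. Thus $\Lambda(1,\cdot)$ is a quadratic function on $V$ plus a function on $V^\perp$.

Let $M_{s,u}$ be the distribution proportional to $e^{u^\top y-s\|y\|^2/2}M(dy)$. We have shown that $M_{1,0}$ is the product of a Gaussian distribution on $V$, with covariance $S$, and a distribution on $V^\perp$. Undoing the tilt preserves the product form. The factor of $M$ on $V$ has a quadratic log-density on an affine subspace, so it is Gaussian as well.

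By \eqref{eq:parallel}, each nonzero $J(1,u)$ is a multiple of $\gamma(1)$. By \eqref{eq:J}, it is also a multiple of a difference of two points in the affine hull of $\supp M$. Hence $\gamma(1)$ lies in the range of $S$. Write $\gamma(1)=Sb$ with $b\in V$, so that $b^\top Sb>0$. The form of $G$ shows that $\widetilde M_{1,0}$ is the translate of $M_{1,0}$ by $Sb$. This translate is also its exponential tilt by $e^{b^\top y}$. Conditions (a) and (b) follow.

\emph{Step 3: the densities depend only on $B=b^\top Y$.}
In this step, expectations are under $M_{1,0}$. The vector $Y'=Y-B\,Sb/(b^\top Sb)$ is independent of $B$. Each $u$ can be written as $rb+u'$ with $u'\perp Sb$, and then $u^\top Y=rB+u'^\top Y'$.

Let $H=dP/dM\le1/\pi_0$ and $\eta(B)=\E[H(Y)\mid B]$. Since $\nabla\pi(1,\cdot)$ is parallel to $Sb$, the value $\pi(1,rb+u')$ does not depend on $u'$. Therefore
\[
\frac{\E[H(Y)e^{u^\top Y}]}{\E e^{u^\top Y}}
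=\frac{\E[\eta(B)e^{rB}]}{\E e^{rB}}
=\frac{\E[\eta(B)e^{u^\top Y}]}{\E e^{u^\top Y}},
\]
where the last equality uses independence. Uniqueness of Laplace transforms gives $H(Y)=\eta(B)$ almost surely. The same argument applies to $\widetilde P$ and $\widetilde M$, which proves (c).

\emph{Step 4: under (a)--(c), $J\equiv\widetilde J$ is equivalent to (d).}
The Gaussian factor of $M_{s,u}$ has a covariance $S_s$ that does not depend on $u$, and $b^\top S_sb>0$. It is the same for $\widetilde M_{s,u}=M_{s,u+b}$. Let $\chi$ be $F_M(s,u)$ times the normal density of $B$ under $M_{s,u}$. The corresponding function for $\widetilde M$ is $Ce^r\chi(r)$.

The regression of $Y$ on $B$ under $M_{s,u}$ is affine with slope $S_sb/(b^\top S_sb)$. Hence
\[
J=\pi_0F_M\Cov_{M_{s,u}}\{\eta(B),Y\}=-\pi_0S_sb\int\eta\,\chi'\,dr,
\qquad
\widetilde J=-\pi_0S_sb\int\widetilde\eta\,(Ce^r\chi)'\,dr .
\]
Integration by parts gives $J-\widetilde J=-\pi_0S_sb\int\Xi\,\chi'\,dr$, where
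\[
\Xi(r)=\eta(r)-Ce^r\widetilde\eta(r)+C\int_{-\infty}^re^{r'}\widetilde\eta(r')\,dr' .
\]
As $u$ varies, the normal density in $\chi$ keeps its variance, and its mean covers $\mathbb R$. So $J(s,\cdot)\equiv\widetilde J(s,\cdot)$ if and only if the corresponding Gaussian convolution of $\Xi$ is constant. Since $\Xi$ grows at most exponentially, uniqueness of Laplace transforms makes this equivalent to $\Xi$ being constant almost everywhere. Its distributional derivative is $\eta'-Ce^r\widetilde\eta'$, so this is condition (d). \qed

\subsection{Proofs of Theorems~\ref{thm:power} and~\ref{thm:nopower}}

Fix a fold, and let $\E'$ denote expectation given its training data and training randomness. Write $\widehat\pi,\widehat v$ for its estimators and $\widehat\Psi^{(a)}$ for a feature from group $a$. Conditioning on $W$ gives
\begin{equation}
\label{eq:bias}
\lambda_n\E'\widehat\Psi^{(1)}+(1-\lambda_n)\E'\widehat\Psi^{(2)}
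=\mu_n+\E'[(\widehat\pi-\pi)(W)\,(\widehat v-v)(W)\,K(W,\cdot)].
\end{equation}
The last term has norm at most $\kappa\epsilon_\pi\epsilon_v$.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Theorem~\ref{thm:convergence}, applied along subsequences, gives $\liminf_n\Delta_n>0$. The features in the fold are conditionally independent, and
\[
\E'\|\widehat\Psi^{(a)}\|^2\lesssim1+\epsilon_v^2=O_p(1).
\]
The proportion of the first group in each half is $\lambda_n+O(n^{-1})$. By \eqref{eq:bias} and Chebyshev's inequality, both $\overline\Psi_{\mathbb L}$ and $\overline\Psi_{\mathbb R}$ equal $\mu_n+o_p(1)$. Since $\mu_n$ is bounded, $\widehat U_\ell=\Delta_n+o_p(1)$. The operators $\widehat{\mathcal C}^{(a)}$ have traces of order $O_p(1)$, so $\widehat\sigma_\ell^2=O_p(n^{-1})$. Thus $\widehat Z_\ell\to+\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nopower}]
Each half contains $n'=n/(2L)$ observations, equally divided between the groups. Put $\widehat{\mathcal C}=(\widehat{\mathcal C}^{(1)}+\widehat{\mathcal C}^{(2)})/2$. Then
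\begin{equation}
\label{eq:Z}
\widehat Z_\ell=
\frac{\langle\sqrt{n'}\,\overline\Psi_{\mathbb L},\sqrt{n'}\,\overline\Psi_{\mathbb R}\rangle}
{\langle\sqrt{n'}\,\overline\Psi_{\mathbb R},\widehat{\mathcal C}\sqrt{n'}\,\overline\Psi_{\mathbb R}\rangle^{1/2}} .
\end{equation}

\emph{Step 1: oracle features.}
An oracle feature is a fixed continuous function of $X$, the angle $\beta_nX_1$, the response and the auxiliary draws. In group $a$, it therefore converges in distribution to the feature $\Psi_\infty^{(a)}$ of the model in which that angle is replaced by an independent uniform angle $\Omega$.

Since $Q^\omega\le3P$, the variables $\|Y-Z_0\|^2$ are uniformly integrable. By conditional Jensen's inequality, so are $\|v(W)\|^2$. The same holds within each group, whose distribution is at most twice the pooled one. Thus the squared feature norms are uniformly integrable. We may therefore couple the $\Psi_i$, independently over $i$, with copies of $\Psi_\infty^{(a)}$ at $L^2$ distance $o(1)$.

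Let $\mathcal C$ be the average of the covariance operators of $\Psi_\infty^{(1)}$ and $\Psi_\infty^{(2)}$. The oracle average over each half has mean $\mu_n=o(n^{-1/2})$. The coupling, together with the central limit theorem and the law of large numbers in a separable Hilbert space, gives for the oracle features
\begin{equation}
\label{eq:limit}
(\sqrt{n'}\,\overline\Psi_{\mathbb L},\sqrt{n'}\,\overline\Psi_{\mathbb R})
\overset{d}{\longrightarrow}(\mathcal G,\mathcal G'),\qquad
\|\widehat{\mathcal C}-\mathcal C\|_{\mathrm{op}}\overset{p}{\longrightarrow}0,
\end{equation}
where $\mathcal G,\mathcal G'$ are independent $N(0,\mathcal C)$ elements.

\emph{Step 2: estimated features.}
The estimated residual product differs from $\xi$ by
\[
(A-\widehat\pi)(v-\widehat v)+(\pi-\widehat\pi)(Y-Z_0-v).
\]
Uniform integrability, $|\widehat\pi-\pi|\le1$ and $\epsilon_\pi+\epsilon_v=o_p(1)$ give $\E'\|\widehat\Psi_i-\Psi_i\|^2=o_p(1)$ in each group. By \eqref{eq:bias}, the average of $\widehat\Psi_i-\Psi_i$ over either half has conditional mean $o_p(n^{-1/2})$. Its conditional variance is $o_p(n^{-1})$. By the Cauchy--Schwarz inequality, the sample covariance operators change by $o_p(1)$. Hence \eqref{eq:limit} also holds for the estimated features.

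\emph{Step 3: nondegeneracy.}
The feature $\Psi_\infty^{(1)}$ embeds a vector measure with $mk$ almost surely distinct atoms, all with covariate coordinate $X$. Their weights are positive multiples of $Y-\nabla\Lambda_{M^\Omega}(s,u)$. These are nonzero almost surely, because $Y_1$ has a density given $(T,Z_T,\Omega)$. Two independent copies have different values of $X$, so they embed different measures. The embedding is injective, so $\Psi_\infty^{(1)}$ is not constant and $\mathcal C\ne0$.

It follows that $\langle\mathcal G',\mathcal C\mathcal G'\rangle>0$ almost surely. By \eqref{eq:Z} and \eqref{eq:limit},
\[
\widehat Z_\ell\overset{d}{\longrightarrow}
\frac{\langle\mathcal G,\mathcal G'\rangle}{\langle\mathcal G',\mathcal C\mathcal G'\rangle^{1/2}},
\]
which is standard normal given $\mathcal G'$. A union bound over the $L$ folds completes the proof.
\end{proof}

\end{document}
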